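\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PN}{\ensuremath{\mathrm{PN}}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\ind}{\mathbb I}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Var}{Var}
\setlist{nosep,leftmargin=*}

\title{\textbf{A Short Proof of Efficiency for Case--Control Causal Attribution}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability of necessity (\PN) is the share of exposed cases who would have escaped the outcome had they not been exposed. For case--control data, Sui, Zhang, Xu and Zeng introduced two functionals for \PN, an exact one that uses the population prevalence and an approximate one that does not, and gave an asymptotically normal, efficient estimator of each. We prove their theorem by one short argument. After a rescaling, the approximate functional, its influence function and its estimator are the exact ones evaluated at prevalence zero. The common estimating function is a product of two residuals, and multiplying it out gives an exact formula for its bias. Applied to a perturbed distribution, the formula yields the efficiency bound. Applied to the fitted nuisance functions, it yields asymptotic normality, with either random or fixed numbers of cases and controls. The identification theorem and the rare-outcome error rate follow in a few lines from the same representation.
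\end{abstract}

\section{Introduction}

When an exposed person falls ill, one may ask whether the illness would have occurred anyway. The probability of necessity (\PN) gives this question a counterfactual meaning \citep{pearl,tianpearl}. In epidemiology it must often be answered from a case--control sample, which describes cases and controls separately but does not reveal how common the cases are. \citet{sui} treat this problem through an \emph{Exact} functional $\theta_E$, which takes the prevalence $p_0$ as known, and an \emph{Approx} functional $\theta_A$, which is intended for rare outcomes. Their main result, Theorem~4, states that cross-fitted estimators of both are asymptotically normal and attain the semiparametric efficiency bounds. Their Theorems~1--3 supply identification, the approximation rate and the efficient influence functions (EIFs).

Earlier work offers a separate route to each functional. For $\theta_E$, one can take the prospective EIF of \citet{tianwu} and transfer it to the retrospective model by the weighting theory of \citet{vdl}. For $\theta_A$, the closest work is that of \citet{jiang} on test-negative designs, which \citet{liu} apply to case--control studies. Their estimand is, up to normalization, the expectation that appears in $\theta_A$. \citet{jiang} compute a Gateaux derivative for discrete covariates, validate it by a von Mises expansion whose remainder involves three nuisance functions, and then analyze a one-step estimator under i.i.d.\ sampling. To reach the theorem of \citet{sui} from there, one must still pass to a ratio and account for outcome-stratified folds and fixed stratum sizes.

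It is natural to ask whether two derivations are needed, and whether the conditional probabilities have to be differentiated at all. We show that both can be avoided. First, we write $\theta_E=\theta(p_0)$ and $\theta_A=\theta(0)$ for a single functional $\theta(p)$, and we find that the two estimators are related in the same way. Second, we integrate against the \emph{sum} of the case and control distributions. This removes the case fraction from the estimating equation, and the bias is then found by expanding a product of two binomials (Lemma~\ref{lem:key}). That one identity replaces the derivative calculations, the transfer from the prospective model and the two remainder analyses.

The general devices are known. A bias equal to a product of two nuisance errors is the mixed bias property of \citet{rsr}. Reading off an EIF from a second-order remainder is the idea of \citet[Lemma~2 of the arXiv version]{kbw}, and the conditional Chebyshev argument for cross-fitting is standard \citep{dml}. At $p=p_0$ and $p=0$ our estimating function is a normalized form of those of \citet{tianwu} and \citet{jiang}, respectively, and Remark~3 of \citet{sui} already writes the two functionals in parallel forms. Our contribution is to reduce both halves of the theorem, under both sampling designs, to one identity. Apart from elementary limit theorems, we quote only the textbook results that make the variance of an EIF a lower bound.

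\citet{sui} defer their proofs and regularity conditions to a supplement that does not accompany the arXiv text and that we have not seen. We therefore cannot compare with it line by line, and we state our conditions in full. For the EIFs we assume only that the functional is well defined and the claimed variance is finite. For the estimators we add to their product-rate condition the usual requirements of consistent fits and denominators bounded away from zero.

Section~\ref{sec:id} presents the common functional, identification and the approximation rate. Section~\ref{sec:est} presents the identity, the EIFs and the main theorem, and Section~\ref{sec:disc} is a brief discussion. All proofs are in the appended Section~\ref{sec:proofs}. Theorems are numbered as in \citet{sui}.

\section{Attribution from case--control data}
\label{sec:id}

\subsection{Notation and assumptions}

The exposure $X$, the outcome $Y$ and the potential outcomes $Y_0,Y_1$ are binary, $Z$ is a vector of covariates, and $S$ indicates selection. We write $\Pp$ for the population law and $\Q$ for the law of $O=(Y,X,Z)$ given $S=1$. The target is
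\[
\PN=\Pp(Y_0=0\mid X=1,Y=1).
\]

\begin{assumption}[Consistency]\label{as:1}
$Y=XY_1+(1-X)Y_0$.
\end{assumption}
\begin{assumption}[Exchangeability]\label{as:2}
Given $Z$, the pair $(Y_0,Y_1)$ is independent of $X$.
\end{assumption}
\begin{assumption}[Positivity]\label{as:3}
$\Pp(X=x\mid Z)>0$ for $x=0$, and also for $x=1$ when $\Pp(Y_1=1)$ is considered.
\end{assumption}
\begin{assumption}[Monotonicity]\label{as:4}
$Y_0\le Y_1$.
\end{assumption}
\begin{assumption}[Sampling]\label{as:5}
Given $Y$, selection has positive probability and is independent of $(X,Z)$.
\end{assumption}

Assumptions~\ref{as:1}--\ref{as:3} and~\ref{as:5} are in force throughout. Put $p_0=\Pp(Y=1)\in(0,1)$, $h_0=\Q(Y=1)$, $\eta=\Q(X=1\mid Y=1)>0$, and
\[
m(z)=\Q(Y=1\mid Z=z),\qquad
\pi(x\mid y,z)=\Q(X=x\mid Y=y,Z=z),\qquad
\pi_y(z)=\pi(0\mid y,z).
\]
We often omit the argument $Z$, and we write $Fg$ for $\int g\,dF$.

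By Assumption~\ref{as:5}, the law $F_y$ of $O$ given $Y=y$ is the same under $\Pp$ and $\Q$. Thus $\Q=\omega_0F_0+\omega_1F_1$, where $\omega_1=h_0$ and $\omega_0=1-h_0$. Let $f_y$ be the density of $Z$ under $F_y$ with respect to a fixed measure equivalent to the law of $Z$. Unmarked integrals are taken against this measure. Bayes' rule gives the proportion
\begin{equation}
f_1:f_0=\omega_0\,m:\omega_1(1-m).
\label{eq:bayes}
\end{equation}

For a working prevalence $p\in[0,1)$, let $\lambda_1=p$ and $\lambda_0=1-p$, and define
\begin{equation}
U=f_1\pi_1,\qquad
V=\sum_y\lambda_yf_y\pi_y,\qquad
W=\sum_y\lambda_yf_y,\qquad
\theta(p)=\frac1\eta\Big(1-\int\frac{UW}{V}\Big).
\label{eq:family}
\end{equation}
Here $W$ is the covariate density in a population with prevalence $p$, $V$ is its unexposed part, and $U$ is the unexposed part of the case density. None of these depends on $h_0$.

\subsection{Identification with known prevalence}

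The Exact functional is $\theta_E=(p_0-\mu_0)/(p_0\eta)$, where $\mu_0=\Pp(Y_0=1)$. Let
\begin{equation}
r=\frac{p_0(1-h_0)m}{p_0(1-h_0)m+h_0(1-p_0)(1-m)},\qquad
d=\pi_0+r(\pi_1-\pi_0),\qquad q=\frac{r\pi_1}{d}.
\label{eq:rdq}
\end{equation}

\begin{theorem}[Identification]\label{thm:id}
We have $\PN\ge\max\{0,\theta_E\}$, and $\PN=\theta_E$ under Assumption~\ref{as:4}. For $x\in\{0,1\}$,
\begin{equation}
\Pp(Y_x=1)=\E_\Pp\left[\frac{r\,\pi(x\mid1,Z)}{r\,\pi(x\mid1,Z)+(1-r)\,\pi(x\mid0,Z)}\right].
\label{eq:risk}
\end{equation}
Moreover, $\theta_E=\theta(p_0)$.
\end{theorem}

\subsection{The rare-outcome approximation as the case $p=0$}

Whenever the Approx functional is considered, its denominators $1-m$ and $\pi_0$ are taken to be positive $\Q$-almost surely, and its value to be finite. It is defined by the first equality in
\begin{equation}
\theta_A=\frac1\eta\left[1-F_0\left\{\frac{1-h_0}{h_0}\,\frac{m}{1-m}\,\frac{\pi_1}{\pi_0}\right\}\right]
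=\frac1\eta\Big(1-\int\frac{U}{\pi_0}\Big)=\theta(0).
\label{eq:thetaA}
\end{equation}
The second equality follows from \eqref{eq:bayes}, and the third holds because $W/V=1/\pi_0$ at $p=0$.

\begin{theorem}[Approximation rate]\label{thm:rate}
We have
\[
|\theta_A-\theta_E|\le\frac{p_0}{1-p_0}\,M,\qquad
M=\frac1\eta\,F_1\left\{\frac{f_1\pi_1}{f_0\pi_0}\,\Big|1-\frac{\pi_1}{\pi_0}\Big|\right\}.
\]
Hence $\theta_A-\theta_E=O(p_0)$ along any sequence of populations with $p_0\downarrow0$ and $M$ bounded. The same rate holds for $\max\{0,\theta_A\}-\max\{0,\theta_E\}$ and, under Assumption~\ref{as:4}, for $\theta_A-\PN$.
\end{theorem}

\begin{remark}
Uniform overlap is enough to bound $M$. If $\eta$, $h_0$, $1-m$ and $\pi_0$ are all at least $\varepsilon$, then \eqref{eq:bayes} gives $M\le\varepsilon^{-5}$.
\end{remark}

\section{Efficient estimation of the two functionals}
\label{sec:est}

The sample $O_1,\dots,O_n$ contains $n_1$ cases and $n_0$ controls. In the \emph{random design} it is i.i.d.\ from $\Q$. In the \emph{fixed design} it consists of independent i.i.d.\ samples of prescribed sizes from $F_1$ and $F_0$, and $h_0=n_1/n$. If this fraction varies with $n$, we assume that it has a limit in $(0,1)$, at which asymptotic variances are evaluated. The model leaves the laws of $(X,Z)$ among cases and among controls unrestricted, and $p_0$ is a known constant.

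\subsection{One identity and the efficient influence functions}

Fix $p$ with $V>0$ almost everywhere and $\theta=\theta(p)$ finite. Put
\[
L=F_0+F_1,\qquad a=W/V,\qquad b=U/V.
\]
For nonnegative functions $\tilde a,\tilde b$ of $Z$, consider the product of residuals
\[
g_{\tilde a,\tilde b}(O)=\{1-(1-X)\,\tilde a(Z)\}\,\{Y-\lambda_Y\,\tilde b(Z)\}.
\]

\begin{lemma}[Exact bias]\label{lem:key}
If $\tilde aU$, $\tilde bW$ and $\tilde a\tilde bV$ are integrable, then
\[
L\big(g_{\tilde a,\tilde b}-\theta XY\big)=\int V\,(\tilde a-a)(\tilde b-b).
\]
\end{lemma}

In particular, $\phi=g_{a,b}-\theta XY$ satisfies $L\phi=0$. We shall show that the EIF of $\theta(p)$ is
\begin{equation}
D(O)=\frac{\phi(O)-F_Y\phi}{\eta\,\omega_Y}.
\label{eq:D}
\end{equation}
To state this in the form given by \citet{sui}, let
\[
H_E=\frac{1-X}{d}(Y-q)+q,\qquad
H_A=Y\Big(1-\frac{1-X}{\pi_0}\Big)+(1-Y)\frac{m\,\pi_1}{(1-m)\,\pi_0^2}(1-X-\pi_0),
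\]
and let $c_y=F_yH_E$, $w(1)=p_0/h_0$ and $w(0)=(1-p_0)/(1-h_0)$.

\begin{theorem}[Influence functions]\label{thm:eif}
At $p=p_0$ and at $p=0$, the function \eqref{eq:D} equals, respectively,
\[
D_E=-\frac{w(Y)}{p_0\eta}\{H_E-c_Y+\theta_EY(X-\eta)\},\qquad
D_A=\frac{H_A-\theta_AXY}{h_0\eta}.
\]
For $j\in\{E,A\}$ we have $\E_\Q(D_j\mid Y)=0$. If $\sigma_j^2=\Q D_j^2$ is finite, then $D_j$ is the EIF of $\theta_j$, and $\sigma_j^2$ is the efficiency bound in either design.
\end{theorem}

\subsection{The cross-fitted estimators}

The estimators are those of \citet{sui}, without modification.

\paragraph{Step 1: Split.}
Put $\wh h_0=n_1/n$ and $\wh\eta=n_1^{-1}\sum_iX_iY_i$. Using only the outcomes and independent randomization, divide the sample into a fixed number of folds $I_1,\dots,I_K$, stratified by outcome. If $I_k$ contains $n_{yk}$ observations with $Y=y$, all we need from stratification is
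\begin{equation}
n_{1k}/n_1-n_{0k}/n_0=O_p(n^{-1/2}).
\label{eq:folds}
\end{equation}
Splitting each stratum as evenly as possible gives $O_p(n^{-1})$.

\paragraph{Step 2: Fit.}
For each $k$, fit $[0,1]$-valued functions $\wh m,\wh\pi_0,\wh\pi_1$ to the data outside $I_k$. Substitute them and $\wh h_0$ into \eqref{eq:rdq} to obtain $\wh d$ and $\wh q$. For $i\in I_k$, let $\wh H_{j,i}$ be $H_j(O_i)$ computed with these fits.

\paragraph{Step 3: Average.}
Set
\[
\wh\theta_E=\frac1{p_0\wh\eta}\Big(p_0-\frac{p_0}{n_1}\sum_{Y_i=1}\wh H_{E,i}-\frac{1-p_0}{n_0}\sum_{Y_i=0}\wh H_{E,i}\Big),
\qquad
\wh\theta_A=\frac1{n_1\wh\eta}\sum_{i=1}^n\wh H_{A,i}.
\]

\subsection{Limit distribution and variance estimation}

Let $\|\cdot\|$ be the $L_2(\Q)$ norm, and put $e_n=\|\wh\pi_0-\pi_0\|+\|\wh\pi_1-\pi_1\|+\|\wh m-m\|$. The following conditions are imposed in every fold. The first is Condition~1 of \citet{sui}.

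\begin{condition}[Product rates]\label{c:rate}\leavevmode
\begin{itemize}[leftmargin=3em]
\item[(E)] $\|\wh d-d\|\,\|\wh q-q\|=o_p(n^{-1/2})$.
\item[(A)] $\|\wh\pi_0-\pi_0\|\,e_n=o_p(n^{-1/2})$.
\end{itemize}
\end{condition}

\begin{condition}[Regularity]\label{c:reg}
For some $\varepsilon>0$, with the bounds on fitted functions holding with probability tending to one:
\begin{itemize}[leftmargin=3em]
\item[(E)] $d,\wh d\ge\varepsilon$, and $\|\wh d-d\|+\|\wh q-q\|=o_p(1)$.
\item[(A)] $\pi_0,\wh\pi_0,1-m,1-\wh m\ge\varepsilon$, and $e_n=o_p(1)$.
\end{itemize}
\end{condition}

\begin{theorem}[Normality and efficiency]\label{thm:main}
Let $j\in\{E,A\}$, and suppose that part $(j)$ of Conditions~\ref{c:rate} and~\ref{c:reg} holds. In either design,
\begin{equation}
\sqrt n\,(\wh\theta_j-\theta_j)=\frac1{\sqrt n}\sum_{i=1}^nD_j(O_i)+o_p(1)\ \xrightarrow{d}\ \mathcal N(0,\sigma_j^2),
\label{eq:main}
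\end{equation}
and $\sigma_j^2=\Q D_j^2$ is the semiparametric efficiency bound for $\theta_j$. If both parts hold, the two limits are jointly normal with covariance $\Q(D_ED_A)$.
\end{theorem}

\begin{remark}\label{rem:var}
Form $\wh D_{j,i}$ from $\wh H_{j,i}$, $\wh\theta_j$, $\wh\eta$ and $\wh h_0$, estimating $c_y$ by the mean of $\wh H_{E,i}$ in stratum $y$. Under the same conditions, the sample variance of the $\wh D_{j,i}$ is consistent for $\sigma_j^2$. Wald intervals are therefore asymptotically valid when $\sigma_j>0$.
\end{remark}

\begin{remark}
The particular form of Condition~\ref{c:reg} is not essential. The two conditions serve only to give $\sigma_j<\infty$ and the two estimates in \eqref{eq:delta} below. Any regularity conditions that give these may be used instead.
\end{remark}

\section{Discussion}
\label{sec:disc}

The Exact estimator appears to break down at prevalence zero because its formula divides by $p_0$. The singularity disappears when the unexposed risk $q$ is replaced by $b=q/p_0$, and what remains at zero is the Approx estimator. For this reason the rare-outcome theory needs no separate proof. The same observation explains why the two product-rate conditions look different: each is a way of ensuring that $\|\wh a-a\|\,\|\wh b-b\|=o_p(n^{-1/2})$. The argument relies on the estimating function being affine in each nuisance function, so it does not directly cover the nonsmooth sharp bounds for \PN{} that arise without monotonicity.

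\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:id}}

The first step is the classical one \citep{tianpearl}. Consistency gives $Y-Y_0=XY(1-Y_0)-X(1-Y_1)Y_0$. Taking expectations and dividing by $\Pp(X=1,Y=1)=p_0\eta$, we get
\[
\theta_E=\PN-\Pp(X=1,Y_1=0,Y_0=1)/(p_0\eta).
\]
The subtracted term is nonnegative and vanishes under monotonicity. This proves both claims about \PN.

Take $p=p_0$. The population density of $Z$ is $W$, and $\Pp(Y=1\mid Z)=p_0f_1/W=r$ by \eqref{eq:bayes}. Assumptions~\ref{as:1}--\ref{as:3} give $\Pp(Y_x=1\mid Z)=\Pp(Y=1\mid X=x,Z)$, which by Bayes' rule is the integrand in \eqref{eq:risk}. For $x=0$ this integrand is $q$. Substituting $r=p_0f_1/W$ into \eqref{eq:rdq} gives
\begin{equation}
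d=V/W,\qquad q=p_0U/V.
\label{eq:dq}
\end{equation}
Hence $\mu_0=p_0\int UW/V$, that is, $\theta_E=\theta(p_0)$.\qed

\subsection{Proof of Theorem~\ref{thm:rate}}

At $p=p_0$ we have $W\pi_0-V=p_0f_1(\pi_0-\pi_1)$. By \eqref{eq:family} and \eqref{eq:thetaA},
\[
\eta(\theta_A-\theta_E)=\int U\Big(\frac WV-\frac1{\pi_0}\Big)
=p_0\int f_1\,\frac UV\Big(1-\frac{\pi_1}{\pi_0}\Big),
\]
which is the gap formula in Remark~3 of \citet{sui}. The bound follows from $V\ge(1-p_0)f_0\pi_0$. The last claims follow from Theorem~\ref{thm:id} and the fact that $t\mapsto\max\{0,t\}$ is $1$-Lipschitz.\qed

\subsection{Proof of Lemma~\ref{lem:key}}

Multiply out $g_{\tilde a,\tilde b}$ and integrate its four terms. Since $U=Vb$ and $W=Va$,
\[
Lg_{\tilde a,\tilde b}=1-\int\tilde aU-\int\tilde bW+\int\tilde a\tilde bV
=1-\int Vab+\int V(\tilde a-a)(\tilde b-b).
\]
Finally, $1-\int Vab=\theta\eta=\theta L(XY)$ by \eqref{eq:family}.\qed

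\subsection{Proof of Theorem~\ref{thm:eif}}

\paragraph{The two formulas.}
Equations \eqref{eq:dq} and \eqref{eq:bayes} give $a$ and $b$ in the two cases, and substitution gives $g_{a,b}$:
\begin{equation}
\begin{aligned}
p&=p_0:&\quad a&=\frac1d,&\quad b&=\frac q{p_0},&\quad g_{a,b}&=\frac{\lambda_Y}{p_0}\,(Y-H_E);\\
p&=0:& a&=\frac1{\pi_0},& b&=\frac{\omega_0}{\omega_1}\,\frac{m\,\pi_1}{(1-m)\,\pi_0},& g_{a,b}&=\frac{\omega_Y}{\omega_1}\,H_A.
\end{aligned}
\end{equation}
We refer to this display as the \emph{dictionary}. Its first row uses $Y-\lambda_Yq/p_0=\lambda_Y(Y-q)/p_0$. In that row $\phi=(\lambda_Y/p_0)(Y-H_E-\theta XY)$, and centering within strata gives $D=D_E$, because $w(Y)=\lambda_Y/\omega_Y$. In the second row $\phi=(\omega_Y/\omega_1)(H_A-\theta XY)$. Here $F_0\phi=0$ by the definition of $\pi_0$, so $F_1\phi=L\phi=0$ and $D=D_A$. In both cases $\E_\Q(D\mid Y)=0$ by \eqref{eq:D}.

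\paragraph{The derivative.}
Let $s$ be bounded with $\Q s=0$, let $d\Q_t=(1+ts)\,d\Q$, and mark quantities computed under $\Q_t$ by a subscript $t$. Uniformly in $O$,
\[
\frac{dF_{y,t}}{dF_y}=\frac{1+ts}{1+tF_ys}=1+t(s-F_ys)+O(t^2).
\]
Since $L\phi=0$, it follows that
\[
L_t\phi=t\sum_yF_y\{(\phi-F_y\phi)s\}+O(t^2)=t\,\eta\,\Q(Ds)+O(t^2).
\]
Each of $U,V,W$ is a fixed nonnegative combination of the four densities $f_y\,\pi(x\mid y,\cdot)$, so each changes by a factor $1+O(t)$, uniformly in $z$. The same is then true of the ratios $a$ and $b$. Apply Lemma~\ref{lem:key} \emph{under $\Q_t$}, with the unperturbed pair $(\tilde a,\tilde b)=(a,b)$. Its hypothesis holds because $aU=bW=abV$ is integrable, and it gives
\[
L_t\phi-(\theta_t-\theta)\eta_t=\int V_t(a-a_t)(b-b_t)=O(t^2)\int Vab=O(t^2).
\]
As $\eta_t=\eta+O(t)$, the last two displays yield $\theta_t-\theta=t\,\Q(Ds)+O(t^2)$.

\paragraph{The bound.}
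Let $T$ be the linear space of the scores $s$ above. When $h_0$ is fixed, restrict it by $F_0s=F_1s=0$. In either case $D$ lies in the $L_2(\Q)$-closure of $T$, as one sees by truncating $D$ and recentering within strata. Thus $D$ is a gradient in the tangent space, which is the definition of the EIF.

That $\Q D^2$ is then the efficiency bound is the convolution theorem \citep[Theorem~3.11.2]{vw}, in the following form. Suppose that the experiments at $t=n^{-1/2}$, $s\in T$, are locally asymptotically normal with information $\Q s^2$, and that the parameter has derivative $\Q(Ds)$ with $D$ in the closure of $T$. Then the limit law of every regular estimator is $\mathcal N(0,\Q D^2)$ convolved with some distribution. Local asymptotic normality holds for i.i.d.\ samples along these paths, with information the second moment of the score \citep[Lemma~25.14 and Example~25.16]{vdv}. In the fixed design we apply this in each stratum, and the information is again $\sum_y\omega_yF_ys^2=\Q s^2$.\qed

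\subsection{Proof of Theorem~\ref{thm:main} and Remark~\ref{rem:var}}

Take $p=p_0$ if $j=E$ and $p=0$ if $j=A$, and drop the subscript $j$. Bounds on random quantities are understood to hold with probability tending to one.

\paragraph{A common form.}
In fold $k$, define $\wh a,\wh b$ by the dictionary, using the fitted functions and $n_y/n$ in place of $\omega_y$. The last column of the dictionary is purely algebraic, so it also holds for the fits. Both estimators therefore satisfy
\[
\wh\eta\,\wh\theta=\sum_k\sum_{i\in I_k}g_{\wh a,\wh b}(O_i)/n_{Y_i}.
\]
Let $\Delta_k=g_{\wh a,\wh b}-g_{a,b}$. Subtracting $\wh\eta\,\theta=\sum_i\theta X_iY_i/n_{Y_i}$ gives the exact decomposition
\begin{equation}
\wh\eta\,(\wh\theta-\theta)=\sum_{i=1}^n\frac{\phi(O_i)}{n_{Y_i}}+\sum_kR_k,
\qquad R_k=\sum_{i\in I_k}\frac{\Delta_k(O_i)}{n_{Y_i}}.
\label{eq:dec}
\end{equation}

On the ranges allowed by Condition~\ref{c:reg}, the formulas for $a$ and $b$ are bounded and Lipschitz in their arguments (note that $q,\wh q\in[0,1]$). So $D$ is bounded, and Conditions~\ref{c:rate} and~\ref{c:reg} give
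\[
\|\wh a-a\|+\|\wh b-b\|=o_p(1),\qquad \|\wh a-a\|\,\|\wh b-b\|=o_p(n^{-1/2}).
\]
For $j=A$, the bound on $\|\wh b-b\|$ includes a multiple of $|\wh h_0-h_0|=O_p(n^{-1/2})$, whose product with $\|\wh a-a\|$ is $o_p(n^{-1/2})$. Now $V\le f_0+f_1$ and $L\le\Q/\min_y\omega_y$. Lemma~\ref{lem:key} and the Cauchy--Schwarz inequality therefore give the first of the estimates
\begin{equation}
L\Delta_k=o_p(n^{-1/2}),\qquad L\Delta_k^2=o_p(1).
\label{eq:delta}
\end{equation}
The second holds because $|\Delta_k|$ is at most a constant times $|\wh a-a|+|\wh b-b|$.

\paragraph{The remainder.}
Condition on all $n$ outcomes, the folds, the observations outside $I_k$, and any randomization used in fitting to them. In both designs, $\wh h_0$ and $\Delta_k$ are then fixed, and the $O_i$, $i\in I_k$, are independent with laws $F_{Y_i}$. By \eqref{eq:folds}, \eqref{eq:delta} and $|F_1\Delta_k|^2\le L\Delta_k^2$,
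\begin{align*}
\E(R_k\mid\cdot)&=\frac{n_{0k}}{n_0}\,L\Delta_k+\Big(\frac{n_{1k}}{n_1}-\frac{n_{0k}}{n_0}\Big)F_1\Delta_k=o_p(n^{-1/2}),\\
\Var(R_k\mid\cdot)&\le L\Delta_k^2/\min(n_0,n_1)=o_p(n^{-1}).
\end{align*}
The conditional Chebyshev inequality and bounded convergence give $R_k=o_p(n^{-1/2})$.

\paragraph{The leading term.}
Since $F_0\phi+F_1\phi=0$, definition \eqref{eq:D} gives
\[
\sqrt n\sum_{i=1}^n\frac{\phi(O_i)}{n_{Y_i}}
=\eta\sum_y\frac{n\omega_y}{n_y}\cdot\frac1{\sqrt n}\sum_{Y_i=y}D(O_i).
\]
Each of the two normalized sums on the right has mean zero and bounded variance, while $n\omega_y/n_y\to1$ and $\wh\eta\to\eta$ in probability. With \eqref{eq:dec}, this proves the expansion in \eqref{eq:main}. The central limit theorem, applied to the whole sample in the random design and to each stratum in the fixed design, gives the normal limit with variance $\sum_y\omega_yF_yD^2=\Q D^2$. Applied to $(D_E,D_A)$, it gives the joint limit. By Theorem~\ref{thm:eif}, $\Q D^2$ is the efficiency bound.\qed

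\paragraph{The variance estimator.}
Under the same conditioning, Markov's inequality and \eqref{eq:delta} give $n^{-1}\sum_{i\in I_k}\Delta_k(O_i)^2=o_p(1)$. By the dictionary and the consistency of $\wh h_0$, it follows that $n^{-1}\sum_i\{\wh H_i-H(O_i)\}^2=o_p(1)$. In particular, the estimates of $c_y$ are consistent. So are $\wh\theta$ and $\wh\eta$, and hence $n^{-1}\sum_i\{\wh D_i-D(O_i)\}^2=o_p(1)$. By the triangle inequality, the sample standard deviations of $\wh D_i$ and $D(O_i)$ differ by $o_p(1)$. The latter converges to $\sigma$ by the law of large numbers.\qed

\end{document}
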